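\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,mathrsfs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\gap}{gap}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Za}{\overline{Z}}
\newcommand{\Zh}{\underline{Z}}

\begin{document}
\begin{frontmatter}
\title{Limits of supply function optimization in decentralized
$\mathscr{H}_2$ controller synthesis for interconnected discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

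\begin{abstract}
Dissipativity-based synthesis of decentralized $\mathscr{H}_2$ controllers is
convex when the supply function of every interconnection is fixed in advance. We
determine how far this restriction can be lifted, for linear discrete-time
networks without feedthrough from disturbances to measurements or
interconnections. The supply functions may range over any compact family of
static quadratic forms that are positive definite in the incoming signal and
negative definite in the outgoing signal. We assign an explicit number
$\tau^*\geq1$ to each such family. If some choice from the family certifies an
$\mathscr{H}_2$ bound with all interconnection gains multiplied by $\tau^*$,
then structured convex conditions yield a decentralized controller with that
certified bound for the original network. For every factor $1\leq\tau<\tau^*$
this task is NP-hard, even if the returned certificate may use arbitrary neutral
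quadratic supply functions and controllers of any order. In particular, exact
optimization over a polytopic family reduces to linear matrix inequalities if
matrix inversion is affine on the family, and is NP-hard otherwise. The lower
bounds concern certified performance, not the true $\mathscr{H}_2$ norm.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Power grids, irrigation channels and chemical plants consist of many coupled
units, and it is often desirable to control each unit from its own measurements
only. Dissipativity theory \citep{willems} gives a modular way to design such
decentralized controllers. Each controlled subsystem is made dissipative with
respect to supply functions on its interconnections, and the supply functions at
the two ends of an interconnection are required to cancel.

\citet{langbort} showed that the supply functions can be optimized together with
the controller through linear matrix inequalities (LMIs), provided that the
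local controllers communicate. \citet{steentjes} obtained such LMIs for
discrete-time $\mathscr{H}_2$ control. For controllers that do not communicate,
their conditions need all supply functions to be chosen beforehand, because the
matrix of a supply function appears together with its inverse. They dispose of a
similar pair of scalars by a monotonicity argument. That argument is not
available for a supply matrix, which enters two subsystems with opposite signs.

The search for supply functions is convex in analysis \citep{meissen}. For
synthesis, \citet{jang} use iterative convex overbounding, and \citet{holicki}
treat the same inverse coupling in robust control by a dual iteration. Both are
local methods. \citet{iwasaki} gave conditions on the plant under which some
inverse constraints of scaled $\mathscr{H}_\infty$ synthesis can be dropped.
\citet{yamada} covered the curve $xy=1$ by convex pieces to approximate optimal
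positive diagonal scalings, at a cost that is exponential in their number. On
the negative side, general LMIs with an inverse constraint are NP-hard
\citep{fuluo}. So is static output-feedback stabilization, with bounds on the
gains \citep{blondel} and, as was shown recently, without them
\citep{lofberg,ahmadi}. These results do not say which families of supply
functions are tractable when the controller order is free, or what loss is
unavoidable for the others.

In this paper, we answer both questions in the setting of \citet{steentjes}, for
every compact family $\cS$ of quadratic supply functions that are positive
definite in the incoming signal and negative definite in the outgoing signal.
The loss is measured by a gain margin on the interconnections. We give convex
conditions that lose a margin $\tau^*(\cS)$, which is determined by the distance
between arithmetic and harmonic means of the matrices in $\cS$. The main result
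is that it is NP-hard to lose less. As a consequence, we characterize the
polytopic families for which the fixed-supply conditions extend without loss.
The general reduction uses a few subsystems whose size grows with the instance.
For a neighbourhood of the scalar small-gain supply, we obtain the same
threshold with bounded degree and three types of subsystems. All lower bounds
concern the existence of a dissipativity certificate. As is customary, we regard
LMIs as tractable, and we make no claim about their bit complexity.

Section~2 introduces the certificates and the number $\tau^*$. The convex
conditions and the matching lower bound are derived in Section~3. Section~4
treats passivity indices and neighbourhoods of the small-gain supply, and
Section~5 concludes.

\subsection*{Basic nomenclature}
We write $\mathbb{Z}_{[a:b]}:=\{a,\dots,b\}$ and $x^+(k):=x(k+1)$. The Euclidean
norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\col$ denotes vertical
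stacking. For a real symmetric matrix $Z$, let
$Z(o,s):=\col(o,s)^*Z\col(o,s)$. We set
\[
J:=\begin{pmatrix}I_n&0\\0&-I_n\end{pmatrix},\qquad
\Pi:=\begin{pmatrix}0&I_n\\I_n&0\end{pmatrix}.
\]
A finite impulse response (FIR) matrix is a real matrix polynomial in
$\zeta^{-1}$. It is strictly causal if its constant term is zero.

\section{Preliminaries}
Consider subsystems $\mathcal{P}_i$, $i\in\mathbb{Z}_{[1:L]}$, on the vertices
of a simple graph, with
\begin{equation}\label{eq:plant}
\begin{aligned}
\begin{pmatrix}x_i^+\\o_i\\z_i\end{pmatrix}
&=F_i\begin{pmatrix}x_i\\s_i\end{pmatrix}+G_iu_i
+\begin{pmatrix}B_i^d\\0\\D_i^d\end{pmatrix}d_i,\\
y_i&=H_i\col(x_i,s_i).
\end{aligned}
\end{equation}
Here $d_i$ is the disturbance, $z_i$ the performance output, $u_i$ the control
input and $y_i$ the measurement. The signals $o_i$ and $s_i$ stack the outgoing
and incoming signals $o_{ij},s_{ij}\in\mathbb{R}^n$ over the neighbours $j$ of
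$i$, and $s_{ij}=o_{ji}$. We call an edge a link, and a pair $(o_{ij},s_{ij})$ a
port. As in \citet{steentjes}, $d_i$ does not feed through to $o_i$ or $y_i$. A
decentralized controller consists of local controllers
$\col(\xi_i^+,u_i)=\Theta_i\col(\xi_i,y_i)$ of arbitrary finite order.

The supply function of a port is $-Z_{ij}(o_{ij},s_{ij})$. For a symmetric
supply matrix and $t>0$, we use the notation
\begin{align*}
Z&=\begin{pmatrix}A&C\\C^\top&-B\end{pmatrix},&
Z^{[t]}&:=\begin{pmatrix}tA&C\\C^\top&-B/t\end{pmatrix},\\
\hat Z&:=-\Pi Z\Pi,& R_Z&:=\diag(A,B).
\end{align*}
The map $Z\mapsto Z^{[t]}$ is a congruence. The map $Z\mapsto\hat Z$ reverses
the order $\preceq$ and commutes with inversion. Moreover,
\begin{equation}\label{eq:rules}
(Z^{[t]})^{-1}=(Z^{-1})^{[1/t]},\qquad \widehat{Z^{[t]}}=\hat Z^{[1/t]}.
\end{equation}
A link is neutral if $Z_{ji}=\hat Z_{ij}$.

\subsection{Certificates and fixed supply functions}
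\begin{definition}\label{def:cert}
A \emph{certificate} of level $\gamma$ and margin $\tau\geq1$ consists of a
decentralized controller, positive-definite quadratic forms $V_i(x_i,\xi_i)$ and
neutral supply matrices $Z_{ij}$ such that
\begin{equation}\label{eq:diss}
V_i(x_i^+,\xi_i^+)-V_i(x_i,\xi_i)+|z_i|^2
+\sum_jZ_{ij}^{[\tau]}(o_{ij},s_{ij})<0
\end{equation}
for $d_i=0$ and all $(x_i,\xi_i,s_i)\neq0$, and
\begin{equation}\label{eq:cost}
\sum_{i}\sum_{k}\Big(V_i([B_i^d]_k,0)+|[D_i^d]_k|^2\Big)<\gamma^2,
\end{equation}
where $[\cdot]_k$ is the $k$th column. The certificate is \emph{in $\cS$} if
$Z_{ij}\in\cS$ for all links with $i>j$. If no margin is mentioned, then
$\tau=1$.
\end{definition}

We call a summand of \eqref{eq:cost} the \emph{cost} of the corresponding
component of $d_i$. For $\tau=1$, Definition~\ref{def:cert} is the test of
\citet[Corollary~3.1]{steentjes}, with their weights on $|d_i|^2$ taken
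sufficiently large. It implies that the closed loop is well-posed and
asymptotically stable, with $\mathscr{H}_2$ norm below $\gamma$. A certificate
of margin $\tau$ is a certificate for the network in which each subsystem
amplifies its incoming and outgoing signals by $\sqrt\tau$, so that
$s_{ij}=\tau o_{ji}$.

Our families are subsets of
\[
\cZ_n:=\{Z=Z^\top\in\mathbb{R}^{2n\times2n}\,|\,R_Z\succ0\}.
\]
This is no restriction if every $o_i$ depends on $x_i$ only. Indeed,
\eqref{eq:diss} at the zero state then gives $B\succ0$ at every port, and
neutrality gives $A\succ0$.

For port matrices $P_{ij}$ and $W_{ij}$, consider three conditions on symmetric
matrices $X_i$ and $Y_i$. The first is
\begin{equation}\label{eq:L1}
\begin{gathered}
\begin{pmatrix}X_i&I\\I&Y_i\end{pmatrix}\succ0,\\
\sum_i\tr\big((B_i^d)^\top X_iB_i^d+(D_i^d)^\top D_i^d\big)<\gamma^2.
\end{gathered}
\end{equation}
The second is that, for all nonzero $\col(x,s)\in\ker H_i$ and
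$\col(x',o,z):=F_i\col(x,s)$,
\begin{equation}\label{eq:L2}
x'^\top X_ix'-x^\top X_ix+|z|^2+\sum_jP_{ij}(o_j,s_j)<0.
\end{equation}
The third is that, for all nonzero $\col(x',o,z)\in\ker G_i^\top$ and
$\col(x,s):=-F_i^\top\col(x',o,z)$,
\begin{equation}\label{eq:L3}
x'^\top Y_ix'-x^\top Y_ix+|z|^2+\sum_jW_{ij}(o_j,s_j)>0.
\end{equation}
These are LMIs in $(X_i,Y_i,P_{ij},W_{ij})$.

\begin{proposition}\label{prop:fixed}
Let $P_{ij}\in\cZ_n$ be given. Controllers and forms $V_i\succ0$ that satisfy
\eqref{eq:diss} and \eqref{eq:cost}, with $P_{ij}$ in place of
$Z_{ij}^{[\tau]}$, exist if and only if \eqref{eq:L1}--\eqref{eq:L3} are
feasible with $W_{ij}=P_{ij}^{-1}$. Each controller can be given the order of
its subsystem.
\end{proposition}

This is \citet[Proposition~3.4]{steentjes}. Its proof applies the elimination
lemma of \citet{scherer} to each subsystem separately and does not use
neutrality. The inertia hypothesis of that lemma holds because matrices in
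$\cZ_n$ have $n$ eigenvalues of each sign. Necessity holds for every controller
order: take for $X_i$ and $Y_i$ the leading blocks of the matrix of $V_i$ and of
its inverse, and increase $X_i$ slightly.

\subsection{Families of supply functions}
For $X,Y,W\in\cZ_n$ and $t\geq1$, write $X\sim_tW$ if
$X^{[1/t]}\preceq W\preceq X^{[t]}$, and let
\[
\gap(X,Y):=\|R_X^{-1/2}(XY-I)R_Y^{-1/2}\|.
\]
The next lemma expresses the classical hyperbolic geometry of matrices with a
positive-definite symmetric part, applied to $JZ$. A direct proof is given in
Appendix~\ref{app:geo}.

\begin{lemma}\label{lem:geo}
Let $X,Y,W\in\cZ_n$ and $\tau\geq1$.
\begin{enumerate}
\item[(i)] Inversion maps $\cZ_n$ onto itself and reverses $\preceq$ on it.
\item[(ii)] The relations $\sim_t$ are symmetric, and $X\sim_{\tau^2}Y^{-1}$ if
and only if $\gap(X,Y)\leq\tau-1/\tau$.
\item[(iii)] If $X\sim_{\tau^2}W$, then some $Z\in\cZ_n$ satisfies
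$X\sim_\tau Z$ and $W\sim_\tau Z$.
\end{enumerate}
\end{lemma}

\begin{definition}
For a nonempty compact set $\cS\subset\cZ_n$, let $\cM(\cS)$ be the convex hull
of $\{(Z,Z^{-1})\,|\,Z\in\cS\}$. The number $\tau^*=\tau^*(\cS)\geq1$ is defined
by
\[
\tau^*-\frac1{\tau^*}=\max_{(X,Y)\in\cM(\cS)}\gap(X,Y).
\]
\end{definition}

\section{Decentralized $\mathscr{H}_2$ controller synthesis with free supply
functions}
\subsection{Convex controller existence conditions}
We replace the graph of matrix inversion by its convex hull, as \citet{yamada}
do piecewise for positive scalars. For indefinite matrices the resulting pairs
need not satisfy $X\succeq Y^{-1}$. Lemma~\ref{lem:geo}(iii) nevertheless
recovers a single supply matrix from each pair.

\begin{theorem}\label{thm:upper}
Let $\cS\subset\cZ_n$ be nonempty and compact, $\cM:=\cM(\cS)$ and
$\tau:=\tau^*(\cS)$. For a network \eqref{eq:plant}, consider the convex
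conditions \eqref{eq:L1}--\eqref{eq:L3} with
\begin{equation}\label{eq:relax}
\begin{gathered}
P_{ij}=X_{ij}^{[\tau]},\quad W_{ij}=Y_{ij}^{[1/\tau]},\quad
X_{ji}=\hat X_{ij},\quad Y_{ji}=\hat Y_{ij},\\
(X_{ij},Y_{ij})\in\cM\quad\text{for } i>j.
\end{gathered}
\end{equation}
\begin{enumerate}
\item[(i)] If there is a certificate in $\cS$ of level $\gamma$ and margin
$\tau$, then these conditions are feasible.
\item[(ii)] If they are feasible, then there is a certificate of level $\gamma$,
with supply matrices in $\cZ_n$, whose controllers have the orders of the
subsystems.
\end{enumerate}
The same holds for every larger convex set $\cM\subset\cZ_n\times\cZ_n$ on which
$\gap\leq\tau-1/\tau$.
\end{theorem}
\begin{pf}
For (i), take $X_{ij}=Z_{ij}$ and $Y_{ij}=Z_{ij}^{-1}$, and apply
\eqref{eq:rules} and Proposition~\ref{prop:fixed}.

For (ii), let $i>j$. Lemma~\ref{lem:geo} gives $Z_{ij}\in\cZ_n$ with
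$X_{ij}\sim_\tau Z_{ij}$ and $Y_{ij}^{-1}\sim_\tau Z_{ij}$. Put
$Z_{ji}:=\hat Z_{ij}$. By \eqref{eq:rules}, both relations also hold with $i$
and $j$ exchanged. Hence, by Lemma~\ref{lem:geo}(i), every port satisfies
\[
Z_{ij}\preceq X_{ij}^{[\tau]},\qquad Z_{ij}^{-1}\succeq Y_{ij}^{[1/\tau]}.
\]
Therefore \eqref{eq:L2} and \eqref{eq:L3} remain true for $P_{ij}=Z_{ij}$ and
$W_{ij}=Z_{ij}^{-1}$, and Proposition~\ref{prop:fixed} applies.
\hfill$\blacksquare$
\end{pf}

\begin{remark}
For finite $\cS$, the conditions are LMIs with one probability vector per link.
Once they are solved, each $Z_{ij}$ is given by \eqref{eq:mid}, and each local
controller follows from \citet[Algorithm~3.6]{steentjes}. For a general compact
$\cS$ and $t>1$, choose a finite $\cS'\subseteq\cS$ such that every element of
$\cS$ is in relation $\sim_t$ to an element of $\cS'$. A certificate in $\cS$ of
margin $t\tau$ gives one in $\cS'$ of margin $\tau$, and
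$\tau^*(\cS')\leq\tau^*(\cS)$. Thus LMIs attain every margin above
$\tau^*(\cS)$.
\end{remark}

\subsection{Subsystems that test supply functions}
The lower bound needs subsystems that impose many prescribed inequalities on
their supply matrices. We place each inequality at its own frequency. Frequency
separation is also used, in a different way, by \citet{lofberg}.

Let $\bZ(e,r)$ be a real quadratic form in an output $e$ and an input $r$, which
is positive definite for $r=0$ and negative definite for $e=0$. Let
$\Omega(\bZ)$ be the set of complex matrices $\Gamma$ with $\bZ(\Gamma r,r)<0$
for all complex $r\neq0$. This set is open, convex, closed under conjugation,
and contains $0$. A real vector $p=\col(e^0,r^0)$ defines the \emph{primal
constraint} $\Gamma r^0=e^0$, for which we require $r^0\neq0$, and the
\emph{dual constraint} $\Gamma^\top e^0=-r^0$, for which we require $e^0\neq0$.

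\begin{lemma}\label{lem:static}
Some $\Gamma\in\Omega(\bZ)$ satisfies the primal constraint if and only if
$p^\top\bZ p<0$. Some $\Gamma\in\Omega(\bZ)$ satisfies the dual constraint if
and only if $p^\top\bZ^{-1}p>0$. In both cases $\Gamma$ can be taken real.
\end{lemma}
\begin{pf}
We may replace $\Gamma$ by its real part. A subspace on which $\bZ$ is negative
definite contains no nonzero vector with $r=0$. Hence the maximal such subspaces
are exactly the graphs of the real elements of $\Omega(\bZ)$. The primal
constraint says that the graph contains $p$, which is possible exactly when
$\bZ$ is negative on $p$. The dual constraint says that the graph is
$\bZ$-orthogonal to $\bZ^{-1}p$, which is possible exactly when $\bZ$ is
positive on $\bZ^{-1}p$.\hfill$\blacksquare$
\end{pf}

\begin{lemma}\label{lem:real}
Let $\zeta_1,\dots,\zeta_t\in\mathbb{Q}+\mathrm{i}\mathbb{Q}$ be distinct, with
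$|\zeta_j|\geq1$ and $\operatorname{Im}\zeta_j\geq0$. Assign a rational
constraint to each point, all primal or all dual. One can construct in
polynomial time a system with inputs $(r,u)$ and outputs $(e,y)$, in which $e$
depends on the state only and $y$ does not depend on $u$, such that:
\begin{enumerate}
\item[(i)] For every internally stabilizing controller, the transfer matrix $T$
from $r$ to $e$ satisfies the $j$th constraint at $\zeta_j$, for all $j$.
\item[(ii)] Every strictly causal FIR matrix $T$ with this property is produced
by an internally stabilizing controller.
\end{enumerate}
\end{lemma}
\begin{pf}
Consider primal constraints $T(\zeta_j)r_j=e_j$. Lagrange interpolation gives a
strictly causal FIR solution $T_0$ with rational coefficients. Let $a_j$ be the
monic real polynomial in $\zeta^{-1}$ of least degree that vanishes at
$\zeta_j$, let $a:=\prod_ja_j$, and let $E_j$ be the orthogonal projection onto
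$r_j^\perp$. Define
\[
M:=\col\big(aI,(a/a_1)E_1,\dots,(a/a_t)E_t\big),
\]
and realize $e=T_0r+\zeta^{-1}u$, $y=Mr$ by shift registers. As $y$ does not
depend on $u$, a controller is internally stabilizing if and only if it is
stable. If its transfer matrix is $K$, then $T=T_0+\zeta^{-1}KM$. Since
$M(\zeta_j)r_j=0$, we obtain (i).

For (ii), put $R:=\zeta(T-T_0)$. Then $R(I-E_j)$ is divisible by $a_j$. Choose
real polynomials $b_j$ with $\sum_jb_ja/a_j=1$. The identity
\[
R=\sum_jb_jR\,\frac{a}{a_j}E_j+a\sum_jb_j\frac{R(I-E_j)}{a_j}
\]
shows that $R=KM$ for an FIR matrix $K$. Dual constraints are primal constraints
on $T^\top$. For them we use the transposed system
$e=T_0^\top r+\zeta^{-1}M^\top u$, $y=r$.\hfill$\blacksquare$
\end{pf}

The next lemma is an elementary form of peak interpolation in the spirit of the
Rudin--Carleson theorem. It is proved in Appendix~\ref{app:peak}.

\begin{lemma}\label{lem:peak}
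Let $\zeta_1,\dots,\zeta_t$ be distinct points of the closed upper unit
half-circle, and let $\Gamma_1,\dots,\Gamma_t\in\Omega(\bZ)$ be real. There is a
strictly causal FIR matrix $T$ with $T(\zeta_j)=\Gamma_j$ for all $j$ and
$T(\zeta)\in\Omega(\bZ)$ for all $|\zeta|=1$.
\end{lemma}

We use the strict Kalman--Yakubovich--Popov (KYP) lemma \citep{rantzer} in the
following form. An internally stable system with transfer matrix $T$ satisfies
$T(\zeta)\in\Omega(\bZ)$ for all $|\zeta|=1$ if and only if there is a quadratic
form $V$ in the state for which $V^+-V+\bZ(e,r)$ is negative definite in the
state and the input. Setting $r=0$ shows that $V\succ0$.

We call the systems of Lemma~\ref{lem:real} \emph{primal} and \emph{dual nodes}.
In the networks below, every link $l$ joins a primal node to a dual node. We
write $Z_l$ for its matrix at the primal end, so that $\hat Z_l$ is its matrix
at the dual end. The signals $(e,r)$ of a node consist of its ports and possibly
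one extra signal. Its form $\bZ$ is the sum of the port forms and of $\rho$
times the squared norm of the extra signal, with $\rho>0$ for an extra output
and $\rho<0$ for an extra input.

Let $U$ be a set of links of a node and $v\in\mathbb{R}^{2n}$. The
\emph{constraint $(U,v,b)$} is given by the vector $p$ that equals $b$ on the
extra signal and vanishes on the ports outside $U$. On each port in $U$ it
equals $v$ for a primal node and $\Pi v$ for a dual node. By
Lemma~\ref{lem:static}, this constraint can be met in $\Omega(\bZ)$ if and only
if
\begin{equation}\label{eq:test}
\begin{aligned}
\sum_{l\in U}v^\top Z_lv+\rho|b|^2&<0&&\text{(primal node)},\\
\sum_{l\in U}v^\top Z_l^{-1}v-|b|^2/\rho&<0&&\text{(dual node)}.
\end{aligned}
\end{equation}
Without an extra signal, we write $(U,v)$ and drop the terms in $b$.

\subsection{Optimality of the margin}
We can now prove the main result: the margin of Theorem~\ref{thm:upper} cannot
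be reduced for any family.

\begin{theorem}\label{thm:lower}
Fix a compact set $\cS\subset\cZ_n$ and $1\leq\tau<\tau^*(\cS)$. There is
$\varepsilon>0$ such that, given a rational network \eqref{eq:plant} and a
rational $\gamma^2$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item There is a certificate in $\cS$ of level $\gamma$ and margin $\tau$.
\item There is no certificate of level $(1+\varepsilon)\gamma$, for any neutral
supply matrices and any controller orders.
\end{itemize}
This holds for networks in which each $o_i$ depends on $x_i$ only. The degrees
and subsystem orders are not bounded.
\end{theorem}

The proof uses two published results. The first is the lemma of \citet{yuan}: if
two real quadratic forms are never both positive at the same vector, then some
convex combination of them is negative semidefinite.

The second is the main theorem of \citet{guruswami}. Fix integers $q,Q\geq2$ and
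a number $\alpha_0>0$. Given a $qQ$-uniform hypergraph on $N$ vertices, it is
NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(Y)] Some colouring of the vertices with $q$ colours uses every colour at
least $Q-1$ times in every hyperedge.
\item[(N)] Every set of at least $\alpha_0N$ vertices contains a hyperedge.
\end{enumerate}

In the reduction, colours select supply matrices. The subsystems examine only
averages of these matrices or of their inverses. In case (Y), one end of the
links sees an arithmetic mean and the other a harmonic mean. In case (N), almost
every link has to pass the averaged tests by itself, and this raises the cost.

\begin{pf}
\emph{Step 1: two cases.} Fix $\sigma$ with $\tau<\sigma<\tau^*$. By
Lemma~\ref{lem:geo}(ii), some $(X,Y)\in\cM(\cS)$ violates one of the two
inequalities in $X\sim_{\sigma^2}Y^{-1}$. Replacing $\cS$ by
$\{\hat Z\,|\,Z\in\cS\}$ exchanges these inequalities, and amounts to reversing
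the numbering of the subsystems. We may thus assume that
$Y^{-1}\not\preceq X^{[\sigma^2]}$. This is an open condition, so the weights
that define $(X,Y)$ may be taken rational. Hence there are $q\geq2$ and
$S_1,\dots,S_q\in\cS$, not necessarily distinct, such that
$\Zh\not\preceq\Za$, where
\[
\Za:=\frac1q\sum_{a=1}^qS_a^{[\sigma]},\qquad
\Zh^{-1}:=\frac1q\sum_{a=1}^q\big(S_a^{[1/\sigma]}\big)^{-1}.
\]
We claim that some vector $w$, which may be taken rational, satisfies one of
\begin{align*}
\text{Case 1:}&\quad w^\top\Zh w>\max\{0,w^\top\Za w\},\\
\text{Case 2:}&\quad w^\top\Zh^{-1}w<\min\{0,w^\top\Za^{-1}w\}.
\end{align*}
Otherwise, Yuan's lemma gives $\Zh\preceq\theta\Za$ and
$\theta'\Za^{-1}\preceq\Zh^{-1}$ with $\theta,\theta'\in[0,1]$. Both numbers are
positive, since $\Zh$ is indefinite. Lemma~\ref{lem:geo}(i) turns the second
inequality into $\Zh\preceq\Za/\theta'$. As $\theta\leq1\leq1/\theta'$, a convex
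combination gives $\Zh\preceq\Za$, a contradiction.

In Case~1, put $f(Z):=w^\top Zw$ and $\varphi(c):=c$, and choose rationals
$0<c_1<c_2$ with
\begin{equation}\label{eq:c1}
qf(\Za)<\varphi(c_1)<\varphi(c_2)<qf(\Zh).
\end{equation}
In Case~2, put $f(Z):=w^\top Z^{-1}w$ and $\varphi(c):=-1/c$, and choose
rationals $0<c_1<c_2$ with
\begin{equation}\label{eq:c2}
qf(\Zh)<\varphi(c_1)<\varphi(c_2)<qf(\Za).
\end{equation}
Let $\Delta:=(c_2-c_1)/3$ and $\alpha:=\Delta/(2c_2)$.

\emph{Step 2: finitely many tests.} For $Z\in\cZ_n$ we have
$Z^{[\sigma]}-Z^{[\tau]}\succ0$. Hence there is $c_0>1$ such that, for all
sufficiently small $\eta>0$, all $Z\in\{S_a,\hat S_a\}_a$ and all vectors
$e,s,\nu$,
\begin{equation}\label{eq:absorb}
Z^{[\tau]}(e+\nu,s)+\eta^2|s|^2\leq Z^{[\sigma]}(e,s)+(c_0-1)|\nu|^2.
\end{equation}
Fix such a rational $\eta$ with $2qnc_0\eta^2<\Delta$. Let $\mathcal{K}$ be the
compact set of all $Z\in\cZ_n$ that satisfy $R_Z\succeq\eta^2I$ and
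\begin{align}
\eta^2\tr(A+B+CB^{-1}C^\top)&\leq c_2/\alpha,\label{eq:K1}\\
qf(Z)&\leq\varphi(c_2).\label{eq:K2}
\end{align}
A \emph{test} is a function $g$, given by a rational vector $v$ and a rational
$\beta>0$, of the following form:
\begin{align*}
\text{Case 1:}&\quad g(Z)=v^\top Z^{-1}v-\beta^2,\quad\text{with }g(\Zh)<0,\\
\text{Case 2:}&\quad g(Z)=v^\top Zv+\beta^2,\quad\text{with }g(\Za)<0.
\end{align*}
We show that every $Z\in\mathcal{K}$ has a test with $g(Z)>0$.

In Case~1 it suffices to find $v$ with
$v^\top Z^{-1}v>\max\{0,v^\top\Zh^{-1}v\}$. If there is none, Yuan's lemma gives
$Z^{-1}\preceq\theta\Zh^{-1}$ with $\theta\in(0,1]$. Then
$Z\succeq\Zh/\theta$. Since $f(\Zh)>0$, we get $f(Z)\geq f(\Zh)$, contrary to
\eqref{eq:c1} and \eqref{eq:K2}.

In Case~2 it suffices to find $v$ with $v^\top\Za v<\min\{0,v^\top Zv\}$. If
there is none, then $\theta Z\preceq\Za$ with $\theta\in(0,1]$. Hence
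$Z^{-1}\succeq\theta\Za^{-1}$ and $f(Z)\geq\min\{0,f(\Za)\}$. This contradicts
\eqref{eq:c2} and \eqref{eq:K2}, as $\varphi(c_2)<0$.

By compactness, there are tests $g_1,\dots,g_\ell$, with data $(v_k,\beta_k)$,
such that $\max_kg_k>0$ on $\mathcal{K}$. Let $S_a'$ denote $S_a^{[1/\sigma]}$
in Case~1 and $S_a^{[\sigma]}$ in Case~2. By the definition of a test,
$\sum_ag_k(S_a')<0$. Choose $Q\geq2$ so large that
\begin{equation}\label{eq:Q}
(Q-1)\sum_ag_k(S_a')+q\max_ag_k(S_a')<0\quad\text{for all }k,
\end{equation}
and let $\alpha_0:=\alpha/(q\ell)$. None of these choices depends on the
hypergraph.

\emph{Step 3: the network.} Given a $qQ$-uniform hypergraph on $N$ vertices, we
take $q$ \emph{hubs} and one \emph{terminal} for each vertex, and link every hub
to every terminal. In Case~1 the terminals are primal nodes and the hubs are
dual nodes. In Case~2 the roles are exchanged. The primal nodes receive the
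higher indices.

A hub has an extra output in $\mathbb{R}^{qQ}$, which is part of its performance
output. For every hyperedge and every test $g_k$, it has the constraint
$(U,v_k,\beta_k\mathbf{1})$. Here $U$ consists of its links to the vertices of
the hyperedge, and $\mathbf{1}$ is the all-ones vector. The $j$th of these
constraints is placed at $\zeta_j=(j+\mathrm{i})/(j-\mathrm{i})$.

A terminal has an extra scalar input $h$, which is an additional state driven by
a scalar disturbance $d$:
\[
h^+=\lambda h+\sqrt{1-\lambda^2}\,d.
\]
Its only constraint is $(U,w,1)$, where $U$ consists of all its links, and it is
placed at $\zeta=1/\lambda$. The constant $\lambda\in(0,1)$ is fixed in Step~4.

The non-vanishing requirement on these constraints holds. For dual hubs and
primal terminals it follows from $b\neq0$. For primal hubs and dual terminals it
follows from $v_k^\top\Za v_k<0$ and $w^\top\Zh^{-1}w<0$, which force the lower
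halves of $v_k$ and $w$ to be nonzero.

Finally, every port of every node gets a state $\nu\in\mathbb{R}^n$ with its own
disturbance, $\nu^+=\eta d'$. The outgoing signal of the port is $o=e+\nu$,
where $e$ is the corresponding output of the system of Lemma~\ref{lem:real}. The
signal $\eta s$ is appended to the performance output. The network has the form
\eqref{eq:plant} and is constructed in polynomial time. We set
\[
\gamma^2:=(c_1+\Delta)N,\qquad
(1+\varepsilon)^2:=\frac{c_2-\Delta}{c_1+\Delta}>1.
\]

\emph{Step 4: case (Y) gives a certificate.} Let $\chi$ be the colouring. Give
the link between hub $a$ and vertex $j$ the matrix $S_{a+\chi(j)}$, with indices
modulo $q$. We first ignore the terms in $\eta$ and work with margin $\sigma$.
By \eqref{eq:rules}, a link with matrix $S$ then enters \eqref{eq:test} as
$S^{[\sigma]}$ at a primal node and as $S^{[1/\sigma]}$ at a dual node.

At a hub, take $\rho=1$. Each $S_a$ occurs at least $Q-1$ times on a hyperedge,
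which leaves $q$ further links. So \eqref{eq:Q} gives \eqref{eq:test} for every
constraint. Lemmas~\ref{lem:static}--\ref{lem:peak} provide a stabilizing
controller with $T(\zeta)\in\Omega(\bZ)$ on the unit circle.

At a terminal, take $\rho=-c_1$. Each $S_a$ occurs once, so \eqref{eq:test} is
the first inequality of \eqref{eq:c1} or \eqref{eq:c2}.
Lemmas~\ref{lem:static} and~\ref{lem:peak} give a strictly causal FIR matrix
$T_1$ that meets the constraint at $\zeta=1$ and lies in $\Omega(\bZ)$ on the
unit circle. Then $T(\zeta):=T_1(\lambda\zeta)$ meets the constraint at
$1/\lambda$, and it lies in $\Omega(\bZ)$ on the unit circle if $\lambda$ is
close to one. Only $q$ arrangements of matrices occur at terminals, so one
$\lambda$ serves for all hypergraphs. We take both $\lambda$ and
$\sqrt{1-\lambda^2}$ rational. Lemma~\ref{lem:real}(ii) provides the controller.

The KYP lemma now gives a storage function at each node. At a terminal, add
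$c_1h^2/(1-\lambda^2)$ to it. The increment of this term is $-c_1h^2$, and the
cost of $d$ is $c_1$. At every port, add $c_0|\nu|^2$. By \eqref{eq:absorb}, the
resulting forms satisfy \eqref{eq:diss} with margin $\tau$. There are $2qN$
ports, so the total cost is $c_1N+2qnc_0\eta^2N<\gamma^2$.

\emph{Step 5: case (N) excludes a certificate.} Suppose that some certificate
has total cost below $(c_2-\Delta)N=(1-2\alpha)c_2N$. At the zero state,
\eqref{eq:diss} gives $B\succ\eta^2I$ at every port. By neutrality,
$R_{Z_l}\succ\eta^2I$ for every link. Inequality \eqref{eq:diss} with $s_i=0$
then shows that every local loop is internally stable, so
Lemma~\ref{lem:real}(i) applies.

Consider a state in which $\nu$ at one port is the only nonzero component. By
\eqref{eq:diss}, the storage at this state is at least
\[
\max_sZ(\nu,s)=\nu^\top(A+CB^{-1}C^\top)\nu,
\]
where $Z$ is the matrix of that port. Hence the disturbances $d'$ at the two
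ends of a link together cost at least the left-hand side of \eqref{eq:K1}. Thus
fewer than $\alpha N$ links violate \eqref{eq:K1}.

At more than $2\alpha N$ terminals, the cost $c$ of $d$ is below $c_2$. Consider
one of them, let $\bZ_0$ be the sum of its port forms, and put
$\Gamma:=T(1/\lambda)$. Start it with $h(0)=\sqrt{1-\lambda^2}$ and all other
states zero, so that the storage equals $c$. Apply $s(k)=s^0h(k)$ for an
arbitrary real vector $s^0$. Since $\sum_{k\geq j}h(k-j)h(k)=\lambda^j$, we have
\[
\sum_ko(k)h(k)=\Gamma\col(s^0,1)=:o^0.
\]
Thus $o=o^0h+o'$, where each component of $o'$ is orthogonal to $h$ in $\ell_2$.
Summing \eqref{eq:diss} over time yields
\begin{align*}
c&\geq\eta^2|s^0|^2+\bZ_0(o^0,s^0)+\sum_k\bZ_0(o'(k),0)\\
&\geq\eta^2|s^0|^2+\bZ_0(\Gamma\col(s^0,1),s^0).
\end{align*}
By homogeneity and continuity, $\Gamma\in\Omega(\bZ)$ for $\rho=-c_2$. As
$\Gamma$ meets the constraint of the terminal, \eqref{eq:test} gives
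$\sum_{l\in U}f(Z_l)<\varphi(c_2)$. So one of the $q$ links of this terminal
satisfies \eqref{eq:K2}.

It follows that more than $\alpha N$ links have $Z_l\in\mathcal{K}$. Hence there
are a hub and a test $g_k$ such that $g_k(Z_l)>0$ for more than $\alpha_0N$
links of that hub. By (N), these links include the set $U$ that belongs to some
hyperedge. On the other hand, \eqref{eq:diss} with $\nu=0$ and the KYP lemma
give $T(\zeta_j)\in\Omega(\bZ)$ at this hub, with $\rho=1$. Then \eqref{eq:test}
yields $\sum_{l\in U}g_k(Z_l)<0$, a contradiction.\hfill$\blacksquare$
\end{pf}

For $\tau=1$, we obtain a classification of the polytopic families to which
Proposition~\ref{prop:fixed} extends without loss.

\begin{corollary}\label{cor:dich}
Let $\cS$ be the convex hull of $S_1,\dots,S_q\in\cZ_n$. If
\begin{equation}\label{eq:nil}
(S_aS_b^{-1}-I)^2=0\quad\text{for all }a,b,
\end{equation}
then inversion is affine on $\cS$, and the existence of a certificate in $\cS$
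of level $\gamma$ is equivalent to the feasibility of LMIs. If \eqref{eq:nil}
fails, then inversion is not affine on $\cS$, and deciding this existence is
NP-hard.
\end{corollary}
\begin{pf}
Condition \eqref{eq:nil} is equivalent to $S_aS_b^{-1}+S_bS_a^{-1}=2I$. If it
holds, then $(\sum_ap_aS_a)(\sum_ap_aS_a^{-1})=I$ for every probability vector
$p$. The conditions of Proposition~\ref{prop:fixed} are then linear in one such
vector per link. If it fails for $(a,b)$, then $X=(S_a+S_b)/2$ and
$Y=(S_a^{-1}+S_b^{-1})/2$ satisfy $XY\neq I$. Hence $\tau^*(\cS)>1$, and
Theorem~\ref{thm:lower} applies with $\tau=1$.\hfill$\blacksquare$
\end{pf}

\section{Examples}
\subsection{Passivity indices}
Let $n=1$, and regard $o$ and $s$ as the scattering variables of the pair
$(s+o,\,s-o)$. The passivity supply for this pair, with indices $\delta_1$ and
$\delta_2$, is
\[
(s+o)(s-o)-\delta_1(s+o)^2-\delta_2(s-o)^2.
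\]
Fix $0<\epsilon<1$. If $|\delta_1|\leq\epsilon$ and $\delta_2=0$, then
\[
Z=J+\delta_1\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
Z^{-1}=J-\delta_1\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
So one index per link can be optimized exactly by LMIs. The family with
$|\delta_1|,|\delta_2|\leq\epsilon/2$ contains $J\pm\epsilon I$. Averaging these
two matrices and their inverses gives $X=J$ and $Y=J/(1-\epsilon^2)$, so that
$\tau^*\geq(1-\epsilon^2)^{-1/2}>1$. Optimizing both indices is therefore
NP-hard, however small their range is.

\subsection{Neighbourhoods of the small-gain supply}
For $\kappa>1$, let $\mu:=(\kappa+1/\kappa)/2$ and
\[
\mathcal{B}_\kappa:=\{Z\,|\,J^{[1/\kappa]}\preceq Z\preceq J^{[\kappa]}\}.
\]
By \eqref{eq:ball}, a symmetric $Z$ belongs to $\mathcal{B}_\kappa$ if and only
if $Z^2+I\preceq2\mu R_Z$.

Fixing all supply matrices at $J$ loses the margin $\kappa$ with respect to this
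family. This margin suffices, because $J\preceq Z^{[\kappa]}$ and
$\hat Z\in\mathcal{B}_\kappa$ for $Z\in\mathcal{B}_\kappa$. To see that it is
needed, link the scalar subsystem $x^+=d$, $o=x$ to a stable subsystem without
disturbances and with zero outputs. The infimal cost is $1$ for the supply
matrix $J$, and $\tau/\kappa$ for $J/\kappa$ with margin $\tau$.

The optimal margin is $\mu$. For $\kappa=1.1$, $2$ and $10$, it equals about
$1.005$, $1.25$ and $5.05$. The number $\mu^2$ is the constant in the
Kantorovich inequality for positive-definite matrices with spectrum in
$[1/\kappa,\kappa]$ \citep{marshall}. Since our matrices are indefinite, a
separate argument is needed.

\begin{proposition}\label{prop:ball}
For every $n$, we have $\tau^*(\mathcal{B}_\kappa)=\mu$. In
Theorem~\ref{thm:upper}, one may take for $\cM$ the set of symmetric pairs with
\begin{equation}\label{eq:moment}
\begin{pmatrix}I&X&Y\\X&2\mu R_X-I&I\\Y&I&2\mu R_Y-I\end{pmatrix}\succeq0.
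\end{equation}
\end{proposition}
\begin{pf}
If $Z^2+I\preceq2\mu R_Z$, then a congruence with $Z^{-1}$ gives the same
inequality for $Z^{-1}$. So for $(X,Y)=(Z,Z^{-1})$, the matrix in
\eqref{eq:moment} dominates $(I\ Z\ Z^{-1})^\top(I\ Z\ Z^{-1})$. Hence
\eqref{eq:moment} holds on $\cM(\mathcal{B}_\kappa)$.

Now assume \eqref{eq:moment}. Then $X,Y\in\cZ_n$. Let
$u^\top R_Xu=v^\top R_Yv=1$, and put
\[
a:=u^\top(XY-I)v,\quad b:=|Xu|^2+|Yv|^2+|u|^2+|v|^2.
\]
The Schur complement of \eqref{eq:moment} gives $|Xu+Yv|^2+|u-v|^2\leq4\mu$,
that is, $b+2a\leq4\mu$. Moreover,
\[
(Xu+\mathrm{i}Jv)^\top(Yv+\mathrm{i}Ju)=a+2\mathrm{i},
\]
so $\sqrt{a^2+4}\leq b/2$ by the Cauchy--Schwarz inequality. Thus
$a+\sqrt{a^2+4}\leq2\mu$, which means $a\leq\mu-1/\mu$. This proves
$\gap(X,Y)\leq\mu-1/\mu$. Averaging over $\kappa J$ and $J/\kappa$ gives the
pair $X=Y=\mu J$, which attains equality.\hfill$\blacksquare$
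\end{pf}

For this family, the lower bound does not need large subsystems, and it already
holds for certificates of stability.

\begin{proposition}\label{prop:bounded}
Let $n=1$ and $1\leq\tau<\mu$. There are three fixed subsystems, without
disturbances and performance outputs, such that for networks of copies of them
it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item There is a certificate in $\mathcal{B}_\kappa$ of margin $\tau$.
\item There is no certificate, for any neutral supply matrices and any
controller orders.
\end{itemize}
\end{proposition}
\begin{pf}
Let $\theta^2=-\mathrm{i}(\mu-1)/(\mu+1)$, and define
\[
m_\pm:=\frac{1\pm\theta}{1\mp\theta},\qquad
Z_\pm:=\begin{pmatrix}\operatorname{Re}m_\pm&\operatorname{Im}m_\pm\\
\operatorname{Im}m_\pm&-\operatorname{Re}m_\pm\end{pmatrix}.
\]
From $|m_\pm-1|=|\theta||m_\pm+1|$ we get
$|m_\pm|^2+1=2\mu\operatorname{Re}m_\pm$, so $Z_\pm\in\mathcal{B}_\kappa$. Since
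$m_+m_-=1$, we have $Z_\pm^{-1}=JZ_\mp J$. Let $v:=\col(1,1)$ and $v':=Jv$. Then
\[
f_\pm:=v^\top Z_\pm^{[\tau]}v=v'^\top\big(Z_\mp^{[1/\tau]}\big)^{-1}v'
\]
equals $(\tau-1/\tau)\operatorname{Re}m_\pm+2\operatorname{Im}m_\pm$. The mean
of $m_+$ and $m_-$ is
\[
\frac{1+\theta^2}{1-\theta^2}=\frac{2\mu-\mathrm{i}(\mu^2-1)}{\mu^2+1},
\]
and therefore
\[
f_++f_-=\frac{4\mu}{\mu^2+1}\Big(\tau-\frac1\tau-\mu+\frac1\mu\Big)<0.
\]
Choose the sign of $\theta$ so that $f_+\leq f_-$, and an integer $k\geq1$ with
$kf_++(k+1)f_-<0$.

\citet{austrin} proved that, for every fixed $k\geq1$, it is NP-hard to
distinguish $(2k+1)$-CNF formulas that have an assignment with at least $k$ true
literals in each clause from unsatisfiable ones. Duplicate every clause, so that
each variable occurs at least twice. Following \citet{tovey}, replace the $t$
occurrences of a variable by new variables $p_1,\dots,p_t$, and add the clauses
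$\neg p_j\vee p_{j+1}$ cyclically. This preserves satisfiability and
unsatisfiability. An assignment that gives equal values to the copies makes
exactly one literal true in each added clause. Every variable now occurs in
three different clauses, and it has two pairs of occurrences of opposite sign.

Take one link for each occurrence. A clause is a primal node with the constraint
$(U,v)$ at $\zeta=1$, where $U$ consists of all its links. A variable is a dual
node with the constraints $(U,v')$ for its two opposite pairs $U$, placed at
$\zeta=1$ and $\zeta=-1$. This gives three types of subsystems, with $2$, $2k+1$
and $3$ ports.

In the first case, give $Z_+$ to the true literals and $Z_-$ to the false ones.
With margin $\tau$, the left-hand side of \eqref{eq:test} is at most
$kf_++(k+1)f_-$ for an original clause. It equals $f_++f_-$ for all other
constraints. Lemmas~\ref{lem:static}--\ref{lem:peak} and the KYP lemma yield a
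certificate of margin $\tau$.

Conversely, consider any certificate. As in Step~5 above, all $Z_l$ lie in
$\cZ_1$, the local loops are stable, and \eqref{eq:test} holds for every
constraint. Call an occurrence \emph{selected} if $v^\top Z_lv<0$. Every clause
has a selected occurrence. A selected occurrence satisfies
\[
v'^\top Z_l^{-1}v'=v^\top Z_lv/\det Z_l>0,
\]
so two opposite occurrences of a variable are never both selected. Making the
selected literals true therefore satisfies the formula.\hfill$\blacksquare$
\end{pf}

\section{Conclusions}
We have determined what can be gained by freeing the supply functions in
dissipativity-based decentralized $\mathscr{H}_2$ synthesis. For every compact
family in $\cZ_n$, convex conditions with the structure of the graph lose the
gain margin $\tau^*$, and it is NP-hard to lose less. A polytopic family can be
optimized exactly by LMIs if inversion is affine on it, and its exact
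optimization is NP-hard otherwise. For neighbourhoods of the scalar small-gain
supply, the threshold persists with bounded degree and subsystems of fixed size.
We do not know whether this is so for every family. The lower bounds leave open
what can be achieved with dynamic supply functions, or by controllers that have
no certificate of this kind.

\appendix
\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
We use throughout that $JZ+ZJ=2R_Z$.

(i) If $Z\in\cZ_n$, then $u^\top JZu>0$ for $u\neq0$, so $Z$ is nonsingular.
Also $R_{Z^{-1}}=Z^{-1}R_ZZ^{-1}\succ0$. If $X\preceq W$, then the segment
$Z_t=X+t(W-X)$ stays in $\cZ_n$, and the derivative of $Z_t^{-1}$ is
$-Z_t^{-1}(W-X)Z_t^{-1}\preceq0$.

(ii) Let $\delta(X,W)$ be the maximum of $u^\top(X-W)v$ subject to
$u^\top R_Xu=v^\top R_Wv=1$. This function is symmetric, and substituting $Yv$
for $v$ gives $\delta(X,Y^{-1})=\gap(X,Y)$. It therefore suffices to prove
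\begin{equation}\label{eq:delta}
X\sim_tW\iff\delta(X,W)^2\leq t+1/t-2.
\end{equation}
Neither side changes if the off-diagonal blocks of $X$ are subtracted from both
matrices, or if a common block-diagonal congruence is applied. We may thus
assume $X=J$. With $a:=(t+1/t)/2$ and $b:=(t-1/t)/2$, we have $J^{[t]}=aJ+bI$
and $J^{[1/t]}=aJ-bI$. Hence
\begin{equation}\label{eq:ball}
\begin{aligned}
J\sim_tW&\iff(W-aJ)^2\preceq b^2I\\
&\iff W^2+I\preceq(t+1/t)R_W.
\end{aligned}
\end{equation}
The last inequality reads $(W-J)^2\preceq(t+1/t-2)R_W$, which is the right-hand
side of \eqref{eq:delta}.

(iii) By the same two operations, assume again that $X=J$. Put $c:=\tau+1/\tau$,
$a:=c+1$ and $M:=JW$. The hypothesis is $(W-J)^2\preceq(c^2-4)R_W$. Define the
symmetric matrix
\begin{equation}\label{eq:mid}
Z:=aJ-(a^2-1)J(W+aJ)^{-1}J,
\end{equation}
for which $JZ=(aM+I)(M+aI)^{-1}$. Write an arbitrary vector as $v=(M+aI)u$, and
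put $p:=|(M-I)u|^2$ and $r:=u^\top R_Wu$. Then $p\leq(c^2-4)r$ and
\[
v^\top R_Zv=v^\top JZv=(c+1)p+(c+2)^2r.
\]
It follows that $Z\in\cZ_n$ and
\begin{equation}\label{eq:aux}
(c-2)\,v^\top R_Zv\geq(c-2)(c+1)p+(c+2)p=c^2p.
\end{equation}
Since $(JZ-I)v=c(M-I)u$, this says that $(Z-J)^2\preceq(c-2)R_Z$. Hence
$J\sim_\tau Z$. Next,
\begin{align*}
(Z-W)v&=(J+W)(I-M)u,\\
(J+W)^2&=(W-J)^2+4R_W\preceq c^2R_W.
\end{align*}
For every vector $u'$, the Cauchy--Schwarz inequality and \eqref{eq:aux} give
\begin{align*}
|u'^\top(Z-W)v|^2&\leq c^2p\,u'^\top R_Wu'\\
&\leq(c-2)(v^\top R_Zv)(u'^\top R_Wu').
\end{align*}
Thus $W\sim_\tau Z$ by \eqref{eq:delta}.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:peak}}\label{app:peak}
Let $\Lambda_K:=\sum_{k=1}^K1/k$, with $\Lambda_0:=0$, and for $K\geq1$ let
\[
\phi_K(\zeta):=\frac1{\Lambda_K}\sum_{k=1}^K\frac{\zeta^{-k}}k.
\]
Then $\phi_K(1)=1$ and $|\phi_K|\leq1$ on the unit circle. Let
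$\zeta=e^{\mathrm{i}\omega}$ with $0<|\omega|\leq\pi$, and
$K':=\min\{K,\lfloor1/|\omega|\rfloor\}$. Since $|\zeta^{-k}-1|\leq k|\omega|$,
the terms with $k\leq K'$ sum to a number within distance $1$ of $\Lambda_{K'}$.
By Abel summation, the sum of the remaining terms has modulus at most
$|\omega|/|\sin(\omega/2)|\leq\pi$. Hence
\[
\big|\phi_K(\zeta)-\Lambda_{K'}/\Lambda_K\big|\leq(1+\pi)/\Lambda_K.
\]
As $K\to\infty$, the distance from $\phi_K(\zeta)$ to $[0,1]$ therefore tends to
zero uniformly on the circle. Moreover, $\phi_K\to0$ uniformly outside every
neighbourhood of $1$.

Add the conjugate of each non-real $\zeta_j$ to the list, with the same matrix
$\Gamma_j$. Let $\psi_j$ be the Lagrange polynomials in $\zeta^{-1}$ for the
enlarged list, and put
\[
T(\zeta):=\sum_j\phi_K(\zeta/\zeta_j)\,\psi_j(\zeta)\,\Gamma_j.
\]
This matrix has real coefficients, is strictly causal, and satisfies
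$T(\zeta_j)=\Gamma_j$. The $j$th term tends to zero uniformly away from
$\zeta_j$, and $\psi_j$ is close to $1$ near $\zeta_j$. So the distance from
$T(\zeta)$ to the set $\bigcup_j\{t\Gamma_j\,|\,0\leq t\leq1\}$ tends to zero
uniformly on the circle. This set is a compact subset of the open set
$\Omega(\bZ)$, which proves the claim for large $K$.\hfill$\blacksquare$

\end{document}
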